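\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\heading}[1]{\bigskip\begin{center}{\large\textbf{#1}}\end{center}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
{\Large \textbf{One neuron per output: a sharp vector-valued Kolmogorov
theorem and universal networks of fixed size}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\smallskip

\textbf{Abstract.} Ismailov showed that, for a suitable smooth activation,
$2d+1$ neurons in the second hidden layer suffice to approximate any
continuous function of $d$ variables. For $k$ outputs this gives $(2d+1)k$
such neurons. We lower the number to $k+O(d\ln (2+k/d))$, with the same
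activation and the same form of network. The result follows from a
vector-valued Kolmogorov-Arnold theorem, in which we prove that the excess
$d\ln (2+k/d)$ has the best possible order. When every hidden neuron is
counted, $O(k+Ld^{1+1/(L-1)})$ neurons in $L$ hidden layers suffice, and the
minimum over all depths is $(1+o(1))k$ as $k/(d\ln d)\rightarrow \infty $.
For one output, under Ismailov's way of counting, connections that skip
layers reduce his $3d+1$ neurons to $3d-1$.

\heading{Introduction}

Let $\I=[0,1]$ and $d\geq 2$. Maiorov and Pinkus \cite{Mai} deduced from the
Kolmogorov-Arnold Representation Theorem (KART) that a network of fixed size,
with a specially designed activation, can approximate all functions in
$C(\I^{d})$. Guliyev and Ismailov \cite{GI} reduced the size. Ismailov
\cite[Theorem 6]{Is} then found an activation $\sigma \in C^{\infty }(\R)$
for which the functions
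\begin{equation}
\sum_{p=1}^{2d+1}\sigma \left( \sum_{q=1}^{d}\lambda _{q}\sigma
(x_{q}-\theta _{p})-\zeta \right)  \label{old}
\end{equation}
are dense in $C(\I^{d})$. We call the neurons of the last hidden layer
\emph{outer}. There are $2d+1$ of them in (\ref{old}), as in KART.

Two ways of counting the remaining neurons are in use. In \cite{Is} the first
layer contributes one neuron for each coordinate, however many thresholds are
applied to that coordinate, so that (\ref{old}) has $3d+1$ hidden neurons. We
call this the \emph{reduced count}. In the \emph{full count} every evaluation
of $\sigma $ is a neuron, and (\ref{old}) has $(d+1)(2d+1)$ of them. The
difference was pointed out by Cheng, Wang and Wang \cite{CWW}.

Suppose now that the target takes values in $\R^{k}$. Applying (\ref{old}) to
each component costs $2d+1$ outer neurons per output. This price looks
natural, because Sternfeld \cite{St} proved that the number $2d+1$ in KART
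cannot be lowered. We show that it does not have to be paid for each output.
The additional terms in KART serve to correct errors, and all the outputs can
share one correcting mechanism.

\medskip

\noindent \textbf{Our contributions.} Throughout the paper we write
\begin{equation*}
\Lambda =\Lambda (d,k)=d\ln (2+k/d),
\end{equation*}
and $C,C_{0},C_{1}$ are absolute constants. Note that $\Lambda \leq d+k$. We
prove the following.

\begin{itemize}
\item KART and the density of (\ref{old}) hold for maps into $\R^{k}$ with
$k+O(\Lambda )$ scalar outer terms (Theorems \ref{kart} and \ref{two}).

\item In the full count, $O(k+Ld^{1+1/(L-1)})$ neurons in $L$ hidden layers
suffice. If $k$ is large compared with $d\ln d$, the minimum is
asymptotically one neuron per output (Theorem \ref{deep} and Corollary
\ref{total}).

\item Exact representation requires $k+\Lambda /25$ outer terms, whatever
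fixed continuous inner functions are used (Theorem \ref{lower}). Hence the
optimal number is $k+\Theta (\Lambda )$ for all $d\geq 2$ and $k\geq 1$.

\item For $k=1$, a network with skip connections is universal with $3d-1$
neurons in the reduced count (Theorem \ref{skip}). This is below the minimum
$3d+1$ conjectured in \cite{Is}.
\end{itemize}

\heading{Remark 1: Representation of vector-valued functions}

In Kolmogorov's construction \cite{Kol}, at most $d$ of the outer terms take a
wrong value at any given point, and the other $d+1$ outweigh them. Thus one
number is protected by repeating it $2d+1$ times. To protect $k$ numbers at
once, we use vectors $\ba_{1},\ldots ,\ba_{N}\in \R^{k}$ such that
\begin{equation}
\sum_{p\in S}|\ba_{p}\cdot \xi |<\frac{1}{2}\sum_{p=1}^{N}|\ba_{p}\cdot \xi
|\quad \text{for all }\xi \in \R^{k}\setminus \{0\}\text{ and all }S\text{
with }|S|\leq d.  \label{nsp}
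\end{equation}
This is the null space property of compressed sensing, under which $\ell _{1}$
minimization corrects $d$ errors (see \cite{CT}). We shall use it in dual
form: an expansion with uniformly small coefficients tolerates the corruption
of a few of them. That idea is taken from Lyubarskii and Vershynin \cite{LV}.
Short systems satisfying (\ref{nsp}) come from a theorem of Kashin, Garnaev
and Gluskin.

\begin{theorem}[\cite{Kas,GG}]
\label{kgg}There is a constant $C_{0}\geq 1$ such that, for all integers
$1\leq r<N$, the space $\R^{N}$ has a subspace of dimension $N-r$ on which
\begin{equation*}
\Vert z\Vert _{2}\leq C_{0}\sqrt{\frac{\ln (eN/r)}{r}}\,\Vert z\Vert _{1}.
\end{equation*}
\end{theorem}

We record its standard consequence in our notation.

\begin{lemma}
\label{code}For all $d,k\geq 1$ there is a system satisfying (\ref{nsp}) with
$N\leq k+C_{1}\Lambda $.
\end{lemma}

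\textbf{Proof.} Put $r=\lceil 10C_{0}^{2}\Lambda \rceil $ and $N=k+r$. Since
$\Lambda \geq d\ln 2$, we have $d\leq r\leq C_{1}\Lambda $ with
$C_{1}=10C_{0}^{2}+2$. Also
\begin{equation*}
\ln (eN/r)\leq 1+\ln (2+k/d)<\tfrac{5}{2}\ln (2+k/d).
\end{equation*}
So every nonzero $z$ in the subspace of Theorem \ref{kgg} satisfies
$\sum_{p\in S}|z_{p}|\leq \sqrt{d}\,\Vert z\Vert _{2}<\frac{1}{2}\Vert z\Vert
_{1}$ when $|S|\leq d$. Let the $\ba_{p}$ be the rows of an $N\times k$ matrix
whose columns form a basis of this subspace. \qed

\medskip

The next theorem has the form that Lorentz \cite{Lor} and Sprecher \cite{Sp}
gave to KART, which corresponds to $k=1$, $N=2d+1$ and $\ba_{p}=1$. The proof
adapts the category argument of Hedberg \cite{Hed} and Kahane \cite{Kah}.

\begin{theorem}
\label{kart}Let $d,k\geq 1$ and let $\ba_{1},\ldots ,\ba_{N}$ satisfy
(\ref{nsp}). There are numbers $\lambda _{1},\ldots ,\lambda _{d}>0$ with sum
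$1$ and continuous functions $h_{1},\ldots ,h_{N}\colon \I\rightarrow \I$ such
that every $F\in C(\I^{d},\R^{k})$ can be written as
\begin{equation}
F(\bx)=\sum_{p=1}^{N}\ba_{p}\,g\left( \sum_{q=1}^{d}\lambda
_{q}h_{p}(x_{q})\right)  \label{rep}
\end{equation}
with a real-valued function $g\in C(\I)$. In particular, this is possible with
$N\leq k+C_{1}\Lambda $.
\end{theorem}

\textbf{Proof.} By (\ref{nsp}) the vectors $\ba_{p}$ span $\R^{k}$. Hence
$\{\sum_{p}c_{p}\ba_{p}:|c_{p}|\leq 1\}$ is the unit ball of a norm $\Vert
\cdot \Vert $ on $\R^{k}$, and the dual norm of $\xi $ is $\sum_{p}|\ba%
_{p}\cdot \xi |$. By compactness of the unit sphere, (\ref{nsp}) remains true
with some $\gamma <1/2$ in place of $1/2$. Duality then gives
\begin{equation}
\Big\Vert \sum_{p\in S}e_{p}\ba_{p}\Big\Vert \leq \gamma \max_{p}|e_{p}|\qquad
(e_{p}\in \R,\ |S|\leq d).  \label{few}
\end{equation}
Fix $\kappa $ and $\eta >0$ with $2\gamma +2\eta <\kappa <1$. Fix also positive
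numbers $\lambda _{q}$ that have sum $1$ and are linearly independent over
$\mathbb{Q}$. For $h=(h_{1},\ldots ,h_{N})$ in the complete metric space
$H=C(\I,\I)^{N}$, write $y_{p}(\bx)=\sum_{q}\lambda _{q}h_{p}(x_{q})$.

Let $\Vert F\Vert _{\infty }=\max_{\bx}\Vert F(\bx)\Vert \leq 1$. Denote by
$U(F)$ the set of $h\in H$ for which there are $g_{p}\in C(\I)$ with
\begin{equation}
|g_{p}|\leq 1,\qquad \Big\Vert F-\sum_{p}\ba_{p}\,g_{p}\circ y_{p}\Big\Vert
_{\infty }<\kappa .  \label{step}
\end{equation}
This set is open, since the $g_{p}$ are uniformly continuous. We show that it
is dense.

Cover $\I^{d}$ by finitely many open sets, on each of which $F$ is within
$\eta $ of one of its values. Expand these values in the $\ba_{p}$ with
coefficients in $[-1,1]$, and combine the coefficients by a partition of
unity. This gives continuous functions $c_{p}\colon \I^{d}\rightarrow [-1,1]$
with $\Vert F-\sum_{p}c_{p}\ba_{p}\Vert _{\infty }\leq \eta $.

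Take any $h^{0}\in H$ and a large integer $n$. Call an open interval
$((i-1)/n,i/n)\subset \I$ a \emph{$p$-gap} if $i\equiv p\pmod N$. Removing the
$p$-gaps from $\I$ leaves disjoint closed intervals, possibly degenerate, of
length less than $N/n$. Call them $p$-intervals, and call a product of $d$ of
them a $p$-box. On each $p$-interval let $h_{p}$ be a rational constant in
$\I$, within $1/n$ of the value of $h_{p}^{0}$ at the left endpoint. Use
different constants on different $p$-intervals, and interpolate linearly on
the $p$-gaps. Then $h\rightarrow h^{0}$ as $n\rightarrow \infty $.

The function $y_{p}$ is constant on each $p$-box. By the choice of the
$\lambda _{q}$, it takes different values on different $p$-boxes. So we can
pick a point $\bx_{R}$ in each $p$-box $R$ and find a piecewise linear $g_{p}$
with $|g_{p}|\leq 1$ and $g_{p}(y_{p}(\bx_{R}))=c_{p}(\bx_{R})$. For large $n$
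we then have $|g_{p}\circ y_{p}-c_{p}|\leq \eta $ on all $p$-boxes.

Each coordinate of a point $\bx$ lies in at most one gap. Therefore $\bx$ lies
in a $p$-box for all but at most $d$ indices $p$. For the exceptional indices
we use $|g_{p}\circ y_{p}-c_{p}|\leq 2$ and (\ref{few}). This yields
\begin{equation*}
\Big\Vert F(\bx)-\sum_{p}\ba_{p}\,g_{p}(y_{p}(\bx))\Big\Vert \leq \eta +\eta
+2\gamma <\kappa ,
\end{equation*}
and $U(F)$ is dense.

Let $F_{1},F_{2},\ldots $ be dense in the unit ball of $C(\I^{d},\R^{k})$. By
Baire's theorem there is an $h\in \bigcap_{i}U(F_{i})$. For this $h$, every
$F$ in the unit ball satisfies (\ref{step}) with $\rho =(1+\kappa )/2<1$ in
place of $\kappa $. Apply this, after rescaling, to the successive remainders.
The corrections to $g_{p}$ are bounded by $1,\rho ,\rho ^{2},\ldots $, so they
sum uniformly, and we obtain $F=\sum_{p}\ba_{p}\,g_{p}\circ y_{p}$ with
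$g_{p}\in C(\I)$. By homogeneity this holds for every $F$.

Finally, replace $h_{p}$ by $(h_{p}+2p-2)/(2N)$. The $p$-th inner sum becomes
$(y_{p}+2p-2)/(2N)$. These sums range over disjoint closed subintervals of
$\I$, so the rescaled functions $g_{p}$ are restrictions of a single $g\in
C(\I)$. \qed

\medskip

\textbf{Example.} Two outputs can be served by $N=3d+1$ terms instead of
$4d+2$. Put $\beta =\pi /(2N)$ and $\ba_{p}=(\cos 2p\beta ,\sin 2p\beta )$. For
a unit vector $\xi $, the numbers $|\ba_{p}\cdot \xi |$ are the cosines of $N$
points of $[-\pi /2,\pi /2)$ with spacing $2\beta $. Their sum is at least
$\cos \beta /\sin \beta $, and the $d$ largest have sum at most $\sin d\beta
/\sin \beta $. With $\tau =\beta /3\leq \pi /24$ we have $d\beta =\pi /6-\tau
$, and (\ref{nsp}) follows from
\begin{equation*}
2\sin d\beta =\cos \tau -\sqrt{3}\sin \tau <\cos \tau -2\sin 2\tau \sin \tau
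=\cos \beta .
\end{equation*}

\heading{Remark 2: Networks with two hidden layers}

From now on $\sigma $ is the activation in (\ref{old}). We need only the
following property of it.

\begin{theorem}[{\cite[Theorem 4]{Is}}]
\label{sigma}There is $\sigma \in C^{\infty }(\R)$ whose shifts $\sigma
(t-\theta )$, $\theta \in \R$, form a dense subset of $C(\I)$.
\end{theorem}

The passage from representation to approximation is the one used in
\cite{Mai,Is}.

\begin{lemma}
\label{replace}Suppose that each hidden neuron of a finite feedforward network
on $\I^{d}$ applies its own function from $C(\I)$ to a linear combination of
inputs and earlier neurons, that all these combinations take values in $\I$,
and that the outputs are linear. Then all these functions can be replaced by
shifts of $\sigma $, with the weights unchanged and with an arbitrarily small
uniform change in the outputs.
\end{lemma}

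\textbf{Proof.} Replace the functions one at a time, from the last neuron to
the first. When a neuron is reached, its argument is still the original one
and lies in $\I$. By Theorem \ref{sigma}, the change in its value can be made
uniformly as small as we wish. The later neurons already use $\sigma $, which
is uniformly continuous on bounded sets, so the change in the outputs is also
as small as we wish. \qed

\begin{theorem}
\label{two}For all $d\geq 2$ and $k\geq 1$ there are an integer
\begin{equation*}
N\leq k+C_{1}d\ln (2+k/d),
\end{equation*}
vectors $\ba_{p}\in \R^{k}$ and numbers $\lambda _{q}$ with the following
property. For every $F\in C(\I^{d},\R^{k})$ and $\varepsilon >0$ one can find
thresholds $\theta _{1},\ldots ,\theta _{N},\zeta $ such that
\begin{equation}
\left\vert F(\bx)-\sum_{p=1}^{N}\ba_{p}\,\sigma \left( \sum_{q=1}^{d}\lambda
_{q}\sigma (x_{q}-\theta _{p})-\zeta \right) \right\vert <\varepsilon \qquad
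(\bx\in \I^{d}),  \label{new}
\end{equation}
where $|\cdot |$ is the Euclidean norm. For $k=1$ one may take $N=2d+1$ and
$\ba_{p}=1$.
\end{theorem}

\textbf{Proof.} Start from (\ref{rep}). As in Lemma \ref{replace}, first
replace $g$ by $\sigma (\cdot -\zeta )$, and then replace each $h_{p}$ by
$\sigma (\cdot -\theta _{p})$. \qed

\medskip

The case $k=1$ is Theorem 6 of \cite{Is}. In general $N=O(k+d)$, and this order
is optimal even if all weights may depend on $F$ and $\varepsilon $. Indeed,
if $N<k$, the values of the network lie in a hyperplane, so it cannot
approximate a map whose range contains the vertices of a $k$-simplex. If
$N\leq d-2$, let $\mathbf{c}$ be the center of $\I^{d-1}$. The Borsuk-Ulam
theorem gives a unit vector $\mathbf{u}\in \R^{d-1}$ such that each inner sum
takes the same value at the two points $(\mathbf{c}\pm \mathbf{u}/2,t)$, for
all $t\in \I$. The values of $\sum_{q<d}x_{q}x_{d}^{q}$ at these points differ
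by $\sum_{q<d}u_{q}t^{q}$, whose norm in $C(\I)$ is bounded below
independently of $\mathbf{u}$. Hence $N\geq \max (k,d-1)$ is necessary.

\heading{Remark 3: Deep networks}

In the full count, the first layer of (\ref{new}) has $dN$ neurons. Two
observations remove this cost. Different batches of outputs can use the same
inner sums. Moreover, the part of these sums that comes from a group of
variables is itself a vector-valued function, to which Theorem \ref{kart}
applies again. Below, a \emph{multilayer perceptron} (MLP) has affine outputs
and connections only between consecutive layers, and we use the full count.

\begin{theorem}
\label{deep}For all integers $d,L\geq 2$ and $k,b\geq 1$ there is an MLP with
activation $\sigma $, fixed weights, $L$ hidden layers and at most
\begin{equation}
k+C\left( \frac{\ln (2+b)}{b}\,k+(b+L)\,d^{1+1/(L-1)}\right)  \label{size}
\end{equation}
hidden neurons which, by a choice of thresholds alone, approximates any $F\in
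C(\I^{d},\R^{k})$ uniformly to any accuracy.
\end{theorem}

\textbf{Proof.} By an \emph{$(n,k,\ell )$-scheme} we mean a layered network
with $n$ inputs, $k$ linear outputs, $\ell $ hidden layers and fixed weights,
such that every $F\in C(\I^{n},\R^{k})$ is computed exactly after a function
from $C(\I)$ is assigned to each hidden neuron, all arguments lying in $\I$.
By Lemma \ref{replace}, it is enough to construct a $(d,k,L)$-scheme of size
(\ref{size}). Put $m=\lceil d^{1/(L-1)}\rceil $ and $B=1+2C_{1}$.

\smallskip

\emph{Claim.} If $\ell \geq 1$ and $1\leq n\leq m^{\ell -1}$, then for every
$k$ there is an $(n,k,\ell )$-scheme with at most $B(k+n)$ neurons in the last
hidden layer and at most $2B^{2}mn$ in each of the others.

\smallskip

For $\ell =1$ we have $n=1$, and one neuron for each component of $F$ suffices.
Let $\ell \geq 2$ and assume the claim for $\ell -1$. We carry out the
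induction step with an arbitrary parameter $b\geq 1$.

Theorem \ref{kart}, for $n$ variables and $bn$ outputs, provides
\begin{equation*}
M\leq bn+C_{1}n\ln (2+b)\leq Bbn
\end{equation*}
inner sums $y_{p}=\sum_{q=1}^{n}\lambda _{q}h_{p}(x_{q})$ with values in $\I$.
Divide the components of $F$ into $\lceil k/(bn)\rceil $ batches of size $bn$,
filling the last batch with zeros. Represent every batch by (\ref{rep}), with
the same $y_{1},\ldots ,y_{M}$. This defines layer $\ell $, which has at most
\begin{equation}
\left( \frac{k}{bn}+1\right) M\leq k+C_{1}\frac{\ln (2+b)}{b}\,k+Bbn
\label{last}
\end{equation}
neurons.

It remains to compute the $y_{p}$. Split the $n$ variables into at most $m$
nonempty groups $G$ with $|G|\leq m^{\ell -2}$. For each group, the map
\begin{equation*}
(x_{q})_{q\in G}\longmapsto \Big( \sum_{q\in G}\lambda
_{q}h_{p}(x_{q})\Big) _{p=1}^{M}
\end{equation*}
is computed by the $(|G|,M,\ell -1)$-scheme given by the induction hypothesis.
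Place these schemes side by side. Each $y_{p}$ is a sum of their outputs, and
hence a fixed linear combination of the neurons in their last hidden layers.
So no further neurons are needed. Layer $\ell -1$ has at most
\begin{equation}
\sum_{G}B(M+|G|)\leq B(mBbn+n)\leq 2B^{2}bmn  \label{prev}
\end{equation}
neurons, and each earlier layer has at most $\sum_{G}2B^{2}m|G|=2B^{2}mn$.
For $b=1$, the bounds (\ref{last}) and (\ref{prev}) prove the claim.

Now perform the same step with $n=d$, $\ell =L$ and the given $b$. The total
number of hidden neurons is at most
\begin{equation*}
k+C_{1}\frac{\ln (2+b)}{b}\,k+Bbd+2B^{2}md\,(b+L-2).
\end{equation*}
Since $m\leq 2d^{1/(L-1)}$, this gives (\ref{size}). \qed

\medskip

With $b=1$ we obtain $O(k+d^{2})$ neurons in two hidden layers and
$O(k+d^{3/2})$ in three. Larger values of $b$ and $L$ lead to the following
estimate.

\begin{corollary}
\label{total}Let $\nu (d,k)$ be the least number of hidden neurons in an MLP
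architecture which, for some continuous activation, is dense in
$C(\I^{d},\R^{k})$. For $d\geq 2$ and $k\geq 1$,
\begin{equation*}
\max (d,k)\leq \nu (d,k)\leq k+O\big( \sqrt{k\Lambda }+d\ln d\big) .
\end{equation*}
In particular, $\nu (d,k)=\Theta (k)$ for $k\geq d\ln d$, and $\nu
(d,k)/k\rightarrow 1$ as $k/(d\ln d)\rightarrow \infty $.
\end{corollary}

\textbf{Proof.} Put $z=k/d$, $L=1+\lceil \log _{2}d\rceil $ and $b=\lceil
\sqrt{z\ln (2+z)}\,\rceil $. Then $d^{1/(L-1)}\leq 2$ and $bd\leq d+\sqrt{%
k\Lambda }$. Since $b\leq z+2$, we have $\ln (2+b)\leq 2\ln (2+z)$, and so
$k\ln (2+b)/b\leq 2\sqrt{k\Lambda }$. The upper bound follows from
(\ref{size}).

The last hidden layer needs $k$ neurons, by the simplex argument of Remark 2.
If the first layer has fewer than $d$ neurons, the network is constant along
some line through the center of the cube. It then cannot approximate the
distance to the center. \qed

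\medskip

The same orders of growth hold for an elementary activation. Zhang, Shen and
Yang \cite[Theorem 6]{ZSY} proved that, with their continuous activation EUAF,
networks of width $36$ and depth $5$ are dense in $C(\I)$. Using such networks
instead of the shifts of $\sigma $ in Lemma \ref{replace}, we get universal
EUAF networks with $5L$ hidden layers and $O(k+Ld^{1+1/(L-1)})$ neurons. Their
weights depend on the target.

\heading{Remark 4: Minimum number of outer terms}

A count of dimensions might suggest that $k+2d$ terms should suffice in
(\ref{rep}), and that the logarithm is a defect of condition (\ref{nsp}). We
show that the logarithm is necessary. We allow arbitrary continuous inner
functions, so the result applies to the last hidden layer of an exact
representation of any depth whose earlier layers and output weights are fixed.

We use two known facts. The first is Sternfeld's theorem \cite{St}: if $d\geq
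2$, $y_{1},\ldots ,y_{n}\in C(\I^{d})$, and every $f\in C(\I^{d})$ equals
$\sum_{p}g_{p}\circ y_{p}$ for some $g_{p}\in C(\R)$, then $n\geq 2d+1$. The
second is that every compact metric space of topological dimension $n$, $1\leq
n<\infty $, contains an $n$-dimensional \emph{Cantor manifold}
\cite[Chapter VI]{HW}. This is a compact connected set of dimension $n$ that
cannot be disconnected by removing a closed subset of dimension at most $n-2$.
The last step of our proof is a volume argument similar to the one of Linial
and Novik \cite{LN} for centrally symmetric polytopes.

\begin{theorem}
\label{lower}Let $d\geq 2$, $k\geq 1$, $y_{1},\ldots ,y_{N}\in C(\I^{d})$ and
$\ba_{1},\ldots ,\ba_{N}\in \R^{k}$. Suppose that every $F\in C(\I^{d},\R^{k})$
has the form $\sum_{p=1}^{N}\ba_{p}\,g_{p}\circ y_{p}$ with $g_{p}\in C(\R)$.
Then
\begin{equation*}
N\geq k+\max \left\{ 2d,\ \frac{d}{25}\ln \left( 2+\frac{k}{d}\right)
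\right\} .
\end{equation*}
\end{theorem}

\textbf{Proof.} Put $r=N-k$. For $\bx\neq \bx^{\prime }$, the difference
$F(\bx)-F(\bx^{\prime })$ can be any vector. Hence the $\ba_{p}$ with
$y_{p}(\bx)\neq y_{p}(\bx^{\prime })$ span $\R^{k}$, and we have the following
property.

\begin{enumerate}
\item[(A)] On a set with more than one point, at most $r$ of the functions
$y_{p}$ are constant.
\end{enumerate}

Take a unit vector $\xi $ orthogonal to $\ba_{1},\ldots ,\ba_{k-1}$. Represent
$F=f\xi $ and take the inner product with $\xi $. This represents an arbitrary
$f\in C(\I^{d})$ by the $r+1$ functions $y_{k},\ldots ,y_{N}$, so $r\geq 2d$ by
Sternfeld's theorem. If $r\geq k$, then $\ln (2+k/d)\leq \ln (2+r/d)\leq r/d$
and we are done. Assume from now on that $r<k$.

\smallskip

\emph{Step 1: a target that oscillates everywhere.} Choose $\mathbf{v}\in \R%
^{k}$ outside all subspaces spanned by fewer than $k$ of the $\ba_{p}$. Let
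$\chi $ be the indicator of $\mathbb{Q}^{d}\cap \I^{d}$, and put
$Y_{p}=y_{p}(\I^{d})$. By the open mapping theorem there is a number $A$ such
that, for every continuous $f\colon \I^{d}\rightarrow \I$, the map
$f\mathbf{v}$ has a representation with $|g_{p}|\leq A$ on $Y_{p}$. On any
finite set, $\chi $ agrees with such an $f$. Thus any finitely many of the
equations
\begin{equation}
\sum_{p=1}^{N}\ba_{p}\,g_{p}(y_{p}(\bx))=\chi (\bx)\mathbf{v},\qquad \bx\in \I%
^{d},  \label{wild}
\end{equation}
have a common solution in the compact space $\prod_{p}[-A,A]^{Y_{p}}$. Each
equation defines a closed subset of that space. Hence there are bounded
functions $g_{p}$, not necessarily continuous, that satisfy all of them. Put
$u_{p}=g_{p}\circ y_{p}$.

By (\ref{wild}), the vector $(u_{1}(\bx),\ldots ,u_{N}(\bx))$ always lies in
the subspace $\{z:\sum_{p}z_{p}\ba_{p}\in \R\mathbf{v}\}$, which has dimension
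$r+1$. So the functions $u_{p}$ span a space of dimension at most $r+1$.

\smallskip

\emph{Step 2: localization.} All cubes below are closed and $d$-dimensional.
Write $\omega _{p}(Q)=\sup_{Q}u_{p}-\inf_{Q}u_{p}$. Take $\delta >0$ such that
$\delta \sum_{p}|\ba_{p}|$ is less than the distance from $\mathbf{v}$ to each
of the subspaces excluded in Step 1. There is a cube $Q\subset \I^{d}$ such
that, for each $p$, either $\omega _{p}(Q)<\delta $ or
\begin{equation}
\omega _{p}(Q^{\prime })\geq \tfrac{9}{10}\,\omega _{p}(Q)>0\quad \text{for
all cubes }Q^{\prime }\subset Q.  \label{stable}
\end{equation}
To find it, treat $p=1,\ldots ,N$ in turn, and consider the infimum of $\omega
_{p}$ over the subcubes of the current cube. If it is zero, pass to a subcube
with $\omega _{p}<\delta $. Otherwise pass to a subcube on which $\omega _{p}$
is at most $10/9$ times the infimum. Both alternatives persist in smaller
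cubes.

Let $P$ be the set of indices satisfying (\ref{stable}). Subtract two instances
of (\ref{wild}), at points of $Q$ where $\chi =1$ and $\chi =0$. This shows
that $\mathbf{v}$ is within $\delta \sum_{p}|\ba_{p}|$ of the span of $\{\ba%
_{p}:p\in P\}$. Therefore $|P|\geq k$.

For $p\in P$, let $w_{p}\colon Q\rightarrow [-1,1]$ be the increasing affine
rescaling of $u_{p}|_{Q}$ with infimum $-1$ and supremum $1$. These functions
lie in the unit ball of a space $V$ of dimension at most $r+2$, with the
supremum norm on $Q$. They have the following property.

\begin{enumerate}
\item[(B)] For $p\in P$, either sign, and any nonempty open interval $J\subset
y_{p}(Q)$, there is $t\in J$ such that $\pm w_{p}>3/4$ on $Q\cap \{y_{p}=t\}$.
\end{enumerate}

Indeed, $Q\cap y_{p}^{-1}(J)$ contains a cube. By (\ref{stable}), on that cube
$\sup w_{p}\geq 4/5$ and $\inf w_{p}\leq -4/5$. It remains to note that $w_{p}$
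is constant on the level sets of $y_{p}$.

\smallskip

\emph{Step 3: prescribing several signs at one point.} Put $s=2\lfloor
d/2\rfloor $. Let $\epsilon _{i}=1$ for $i\leq s/2$ and $\epsilon _{i}=-1$ for
$s/2<i\leq s$. Draw $p_{1},\ldots ,p_{s}$ independently and uniformly from $P$.
We construct compact sets $Q=K_{0}\supset K_{1}\supset \cdots \supset K_{s}$
with $\dim K_{i}\geq d-i$, where $K_{i}$ depends only on $p_{1},\ldots ,p_{i}$.

Given $K_{i-1}$, and before drawing $p_{i}$, choose a Cantor manifold $K\subset
K_{i-1}$ of the same dimension, which is at least $d-i+1\geq 1$. If $y_{p_{i}}$
is constant on $K$, say that step $i$ \emph{fails}, and put $K_{i}=K$.
Otherwise apply (B), with the sign $\epsilon _{i}$, to the interior of the
interval $y_{p_{i}}(K)$, and put $K_{i}=K\cap \{y_{p_{i}}=t\}$. This set
disconnects $K$, so its dimension is at least $d-i$. Also $\epsilon
_{i}w_{p_{i}}>3/4$ on it.

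By (A), each step fails with conditional probability at most $r/k$. A union
bound over the sets of $\lceil s/4\rceil $ steps shows that the probability of
at least $s/4$ failures is at most $2^{s}(r/k)^{s/4}$. If there are fewer
failures, then at any point of the nonempty set $K_{s}$,
\begin{equation}
\sum_{i=1}^{s}\epsilon _{i}w_{p_{i}}\geq \frac{3}{4}\cdot \frac{3s}{4}-\frac{s%
}{4}>\frac{s}{4}.  \label{far}
\end{equation}

\smallskip

\emph{Step 4: comparison with volume.} The averages
\begin{equation*}
X=\frac{2}{s}\sum_{i\leq s/2}w_{p_{i}},\qquad X^{\prime }=\frac{2}{s}%
\sum_{i>s/2}w_{p_{i}}
\end{equation*}
are independent, identically distributed points of the unit ball of $V$. When
(\ref{far}) holds, their distance exceeds $1/2$. On the other hand, comparison
of volumes shows that a maximal $1/4$-separated subset of the ball has at most
$9^{r+2}$ points. So the ball can be partitioned into at most $9^{r+2}$ sets of
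diameter at most $1/2$. By the Cauchy-Schwarz inequality, $X$ and $X^{\prime }$
fall into the same set with probability at least $9^{-(r+2)}$. Consequently
\begin{equation*}
9^{-(r+2)}\leq 2^{s}(r/k)^{s/4}.
\end{equation*}
Since $r\geq 2d\geq 4$ and $2d/3\leq s\leq r/2$, we obtain
\begin{equation*}
\frac{d}{6}\ln \frac{k}{r}\leq (r+2)\ln 9+s\ln 2\leq 4r.
\end{equation*}
Finally, $k/d>2$, and so
\begin{equation*}
\ln \left( 2+\frac{k}{d}\right) \leq \ln \frac{2r}{d}+\ln \frac{k}{r}\leq
\frac{r}{d}+\frac{24r}{d}=\frac{25r}{d}.
\end{equation*}
This is the required bound. \qed

\heading{Remark 5: The $3d+1$ conjecture}

We return to a single output and to the reduced count. It was conjectured in
\cite{Is} that no deep network with fewer than $3d+1$ hidden neurons is
universal. The next theorem uses $2d-1$ neurons beyond the first layer, hence
$3d-1$ in all. As in \cite{GI} and \cite[Theorem 5]{Is}, a first-layer
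threshold may depend both on the coordinate and on the neuron receiving the
signal.

\begin{theorem}
\label{skip}Let $d\geq 2$, $f\in C(\I^{d})$ and $\varepsilon >0$. There are
real numbers $\theta _{jq},\zeta _{j},c_{ji},c_{j}$ such that the neurons
\begin{equation*}
z_{j}=\sigma \Big( \sum_{q=1}^{d}\sigma (x_{q}-\theta
_{jq})+\sum_{i<j}c_{ji}z_{i}-\zeta _{j}\Big) ,\qquad j=1,\ldots ,2d-1,
\end{equation*}
satisfy
\begin{equation*}
\Big\vert f(\bx)-\sum_{q=1}^{d}\sigma (x_{q}-\theta
_{0q})-\sum_{j=1}^{2d-1}c_{j}z_{j}(\bx)\Big\vert <\varepsilon \qquad (\bx\in \I%
^{d}).
\end{equation*}
\end{theorem}

\textbf{Proof.} Put $A=\max |f|$. For a large $n$, define the $p$-gaps as in
the proof of Theorem \ref{kart}, now with $N=d$. Remove from $\I$ the open
middle thirds of the $p$-gaps. There remain at most $n+1$ closed intervals,
each of length less than $d/n$. Let $s_{p}\in C(\I)$ take the values
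$0,1,2,\ldots $ on these intervals in turn. Let $\psi _{p}\colon \I\rightarrow
\I$ be continuous, equal to $1$ on the removed thirds and equal to $0$ outside
the $p$-gaps. Put
\begin{equation*}
y_{p}(\bx)=x_{d}+2\sum_{q=1}^{d-1}(n+1)^{q-1}s_{p}(x_{q}),\qquad p=1,\ldots ,d.
\end{equation*}
If $R$ is a product of $d-1$ of the remaining intervals, then
$y_{p}=2m_{R}+x_{d}$ on $R\times \I$, and the integers $m_{R}$ are distinct.
Pick $\bx_{R}\in R$ and set $g_{p}(2m_{R}+t)=f(\bx_{R},t)$ for $t\in \I$. Extend
$g_{p}$ continuously to $\R$ with $|g_{p}|\leq A$. For large $n$ we have
$|g_{p}\circ y_{p}-f|<\varepsilon /2$ on all the sets $R\times \I$. Define
\begin{equation*}
v_{p}(\bx)=g_{p}(y_{p}(\bx))-2A\sum_{q=1}^{d-1}\psi _{p}(x_{q}).
\end{equation*}
Outside the sets $R\times \I$ we have $v_{p}\leq -A\leq f$. Hence
$v_{p}<f+\varepsilon /2$ everywhere. For each $\bx$ there is an index $p$ such
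that none of $x_{1},\ldots ,x_{d-1}$ lies in a $p$-gap, and for this index
$v_{p}(\bx)>f(\bx)-\varepsilon /2$. Thus $|f-\max_{p}v_{p}|<\varepsilon /2$.

The maximum equals $\mu _{d}$, where $\mu _{1}=v_{1}$ and $\mu _{p}=\mu
_{p-1}+\max (v_{p}-\mu _{p-1},0)$. Use $d$ neurons for the $g_{p}\circ y_{p}$
and $d-1$ neurons for the positive parts. The argument of each neuron, and also
the output $\mu _{d}$, is a sum of continuous functions of single coordinates
plus a linear combination of earlier neurons. Rescale each argument affinely
into $\I$, absorbing the constant into a function of $x_{1}$, and adjust the
function of that neuron accordingly. Lemma \ref{replace}, with error less than
$\varepsilon /2$, completes the proof. \qed

\medskip

So the conjecture, read in the count that gives (\ref{old}) its $3d+1$ neurons,
is false when connections may skip layers. Theorem \ref{skip} does not decide
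it for strictly layered networks, or for the full count with a continuous
activation.

\medskip

\textbf{Comparison with related results.} The fixed-size constructions in
\cite{Mai,GI,Is,ZSY}, and Yarotsky's constructions with continuous activations
\cite{Yar}, treat one output and use $O(d^{2})$ neurons in the full count (see
\cite[Table 1]{CWW}). Maiti, Michelle and Yang \cite{MMY} need only $O(d)$
distinct parameters, but they evaluate the same subnetworks repeatedly, so the
number of neurons remains quadratic. Cheng, Wang and Wang \cite{CWW} reach the
minimum $d+1$ with a discontinuous activation. Such an activation can label the
cells of a grid without leaving gaps, so the errors that our outer terms correct
do not arise. Table 1 lists the bounds for continuous activations in the
uniform norm.

\begin{table}[ht]
\caption{Universal MLPs of fixed size with a continuous activation}
\begin{center}
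\small
\begin{tabular}{llll}
\textbf{Outputs} & \textbf{Hidden layers} & \textbf{Neurons} &
\textbf{Reference} \\ \hline
$1$ & bounded & $O(d^{2})$ in total & \cite{Mai,GI,ZSY} \\
$k$ & $2$ & $(2d+1)k$ outer & \cite{Is}, componentwise \\
$k$ & $2$ & $(2d+1)(k+d)$ in total & \cite{Is}, shared first layer \\ \hline
$k$ & $2$ & $k+O(d\ln (2+k/d))$ outer & Theorem \ref{two} \\
$k$ & $L$ & $O(k+Ld^{1+1/(L-1)})$ in total & Theorem \ref{deep} \\
$k$ & $1+\lceil \log _{2}d\rceil $ & $k+O(\sqrt{k\Lambda }+d\ln d)$ in total &
Corollary \ref{total} \\ \hline
\end{tabular}
\end{center}
\end{table}

\heading{Conclusion}

For $d\geq 2$, the least number of scalar outer terms in a Kolmogorov
representation of all continuous maps $\I^{d}\rightarrow \R^{k}$ is $k+\Theta
(d\ln (2+k/d))$. The upper bound carries over to networks with one smooth
activation and fixed weights. For many outputs it determines the minimum total
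number of hidden neurons asymptotically.

Two questions are left open. Theorem \ref{lower} concerns exact representation
with fixed inner functions, and we have not shown that the logarithm is also
needed in Theorem \ref{two}, where the inner functions vary with the target.
When $k\leq d$, the two bounds of Corollary \ref{total} differ by a factor of
order $\ln d$.

\medskip

\noindent \textbf{Practical relevance.} These are existence results. We have
no bound on the size of the thresholds and no procedure for training them, and
the absolute constants have not been optimized. The results show that
continuity of the activation does not force the size of a universal network to
grow like the product of its input and output dimensions.

\begin{thebibliography}{99}
\bibitem{CT} E. J. Cand\`{e}s, T. Tao, Decoding by linear programming,
\textit{IEEE Trans. Inform. Theory} \textbf{51} (2005), 4203--4215.

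\bibitem{CWW} Z. Cheng, L.-L. Wang, Z. Wang, Arbitrary-accuracy neural
approximation with optimal neuron count and optimal bit complexity, arXiv
preprint, arXiv:2609.35628, 2026.

\bibitem{GG} A. Yu. Garnaev, E. D. Gluskin, On widths of the Euclidean ball,
\textit{Soviet Math. Dokl.} \textbf{30} (1984), 200--204.

\bibitem{GI} N. J. Guliyev, V. E. Ismailov, Approximation capability of two
hidden layer feedforward neural networks with fixed weights,
\textit{Neurocomputing} \textbf{316} (2018), 262--269.

\bibitem{Hed} T. Hedberg, The Kolmogorov superposition theorem, Appendix II in:
H. S. Shapiro, \textit{Topics in approximation theory}, Lecture Notes in Math.
187, Springer, 1971.

\bibitem{HW} W. Hurewicz, H. Wallman, \textit{Dimension theory}, Princeton
University Press, 1941.

\bibitem{Is} V. E. Ismailov, Addressing common misinterpretations of KART and
UAT in neural network literature, arXiv preprint, 2024.

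\bibitem{Kah} J.-P. Kahane, Sur le th\'{e}or\`{e}me de superposition de
Kolmogorov, \textit{J. Approx. Theory} \textbf{13} (1975), 229--234.

\bibitem{Kas} B. S. Kashin, Diameters of some finite-dimensional sets and
classes of smooth functions (Russian), \textit{Izv. Akad. Nauk SSSR Ser. Mat.}
\textbf{41} (1977), 334--351.

\bibitem{Kol} A. N. Kolmogorov, On the representation of continuous functions
of many variables by superposition of continuous functions of one variable and
addition (Russian), \textit{Dokl. Akad. Nauk SSSR} \textbf{114} (1957),
953--956.

\bibitem{LN} N. Linial, I. Novik, How neighborly can a centrally symmetric
polytope be?, \textit{Discrete Comput. Geom.} \textbf{36} (2006), 273--281.

\bibitem{Lor} G. G. Lorentz, Metric entropy, widths, and superpositions of
functions, \textit{Amer. Math. Monthly} \textbf{69} (1962), 469--485.

\bibitem{LV} Yu. Lyubarskii, R. Vershynin, Uncertainty principles and vector
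quantization, \textit{IEEE Trans. Inform. Theory} \textbf{56} (2010),
3491--3501.

\bibitem{Mai} V. Maiorov, A. Pinkus, Lower bounds for approximation by MLP
neural networks, \textit{Neurocomputing} \textbf{25} (1999), 81--91.

\bibitem{MMY} A. Maiti, M. Michelle, H. Yang, Optimal neural network
approximation for high-dimensional continuous functions, arXiv preprint,
arXiv:2409.02363, 2024.

\bibitem{Sp} D. A. Sprecher, On the structure of continuous functions of
several variables, \textit{Trans. Amer. Math. Soc.} \textbf{115} (1965),
340--355.

\bibitem{St} Y. Sternfeld, Dimension, superposition of functions and separation
of points, in compact metric spaces, \textit{Israel J. Math.} \textbf{50}
(1985), 13--53.

\bibitem{Yar} D. Yarotsky, Elementary superexpressive activations, in:
International Conference on Machine Learning, 2021; arXiv:2102.10911.

\bibitem{ZSY} S. Zhang, Z. Shen, H. Yang, Deep network approximation: achieving
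arbitrary accuracy with fixed number of neurons, \textit{J. Mach. Learn. Res.}
\textbf{23} (2022); arXiv:2107.02397.
\end{thebibliography}

\end{document}
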